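\documentclass[9pt,conference,english]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,babel}
\usepackage[noadjust]{cite}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Coding Gain without Caches in the Multicast Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $M$ files of equal size and broadcasts over an error-free link that carries one file per unit time. Requests form a Poisson process of rate $1+\varepsilon$, where $0\le\varepsilon\le1$. The users have no caches, so a request can use only what is broadcast while it waits. The multicast queue serves all pending requests for a file with one transmission. We ask whether coding across files can do better, and by how much. Decoding is exact and packet headers are not charged.

For equally popular files, the least mean delay is of order $M^{1/2}+\varepsilon M$ without coding and $M^{2/5}+\varepsilon^{3/2}M$ with coding. XORs of two files attain the second order, and no causal code improves on it. We find both orders for every Zipf exponent $\alpha\in[0,1)$ other than $1/2$. The gain is unbounded for $\alpha<1/2$ and bounded for $\alpha>1/2$. We also treat users with equal caches and a common popularity profile. As the request rate per user tends to infinity, the square-root law of uncoded broadcasting becomes a lower bound for all placement and delivery codes, up to twice the time between cache updates.
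\end{abstract}

\section{Introduction}
A wireless downlink is heard by all its users, and many of them ask for the same files. A server can therefore carry more requests than it makes transmissions, provided that some requests wait. The least waiting that this requires is the subject of this paper.

Earlier work uses the broadcast medium in two ways. The first is uncoded multicasting, which goes back to teletext and videotex \cite{Wong}. For a schedule that ignores the requests, the square-root law \cite{AmmarWong} says that a file should be sent with frequency proportional to the square root of its popularity. Nearly optimal schedules are constructed in \cite{KSY}. Schedules that respond to requests are studied through Markov decision processes in \cite{Zhou}, and their stability and mean delay are analyzed in \cite{Abolhassani}.

The second way is to code across files. In index coding \cite{BirkKol} and opportunistic network coding \cite{Katti}, receivers cancel packets that they have stored or overheard. In coded caching \cite{MAN}, this side information is placed in advance. Coding with cached side information and asynchronous requests is studied in \cite{Zhan,NMdelay,Ghasemi,Rezaei}.

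Panju, Raghu, Sharma and Ramachandran \cite{Panju} compare the two ways in one queuing model. Their \emph{multicast queue} merges the requests for each file and is stable at every load. They use it without caches to measure the benefit of multicasting alone, and then add caches to measure the benefit of coding. In their simulations, coded caching is better at low request rates and uncoded multicasting is better at high rates.

This division leaves a case unexamined. When the multicast queue is overloaded, its requests wait for a long time and hear many files meant for others. Does this give a coding gain without any cache? The side information looks unhelpful, because it is nested: an older request has heard everything that a newer one has. Two pending requests therefore never hold each other's files, as the usual XOR requires. We show that the gain can nevertheless be unbounded, and we determine its order. We know of no published analysis of this question for Poisson requests. For equal file sizes and an error-free link, the contributions are the following.
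\begin{enumerate}
\item For Zipf exponent $0\le\alpha<1/2$ and load between $1$ and $2$, we give an XOR scheme that needs no caches (Proposition~\ref{prop:scheme}). With uniform popularity at load $1$, its delay is $O(M^{2/5})$, while every uncoded scheme has delay $\Omega(M^{1/2})$.
\item We prove a lower bound for all causal zero-error codes without caches, linear or not (Proposition~\ref{prop:converse}). For the same loads, it gives the optimal delay up to constants for all $\alpha\in[0,1)\setminus\{1/2\}$. The scheme is order optimal below $1/2$, and coding gains at most a constant factor above $1/2$ (Proposition~\ref{prop:main}).
\item For users with equal caches and a common popularity profile, we extend the square-root lower bound from uncoded schedules to arbitrary codes, in the limit of high request rate per user and up to twice the time between cache updates (Proposition~\ref{prop:sqrt}). For large Zipf libraries, under the conditions given in Section~\ref{sec:compare}, uncoded caching and multicasting are then asymptotically optimal. In that regime, no better code can reverse the comparison observed in \cite{Panju}.
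\end{enumerate}

Section~\ref{sec:model} gives the model. Section~\ref{sec:uncoded} finds the order of the best uncoded delay, which is the benchmark. Section~\ref{sec:coded} treats coding without caches. Section~\ref{sec:compare} compares coded and uncoded schemes with caches, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
The files $W_1,\dots,W_M$ are independent and uniform on $\{0,1\}^F$. Requests for file $i$ form a Poisson process of rate $\rho p_i$, where $p_1\ge\dots\ge p_M>0$ and $\sum_ip_i=1$. These processes are independent of each other and of the files. The system starts empty. The link carries $F$ bits per unit time, so $\rho$ is the load. Bits begin and end at multiples of $1/F$, which we call \emph{grid times}.

At the beginning of each bit, a \emph{scheme} chooses a Boolean function of the library and sends its value. The choice is causal: it depends only on the requests so far and on independent randomness. The users are told the choices at no cost, as is usual when headers are small compared with files. A scheme is \emph{uncoded} if each chosen function depends on a single file. The FIFO and multicast queues of \cite{Panju} are uncoded.

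In the system \emph{without caches}, a request hears the bits that begin after its arrival. It is served as soon as these determine its file without error. Nothing is passed from one request to another, as when each request comes from a new user.

Let $Q(t)$ be the number of pending requests, with merged requests counted separately. Following Little's law, we define the mean delay, including transmission time, by
\begin{equation}\label{eq:delay}
D=\limsup_{t\to\infty}\frac1{\rho t}\int_0^t\E[Q(u)]\,du.
\end{equation}
Pending requests leave only at grid times. Hence the average of $\E[Q(t)]$ over the grid times also has limit superior at most $\rho D$. This remains true after a fixed shift of the grid times. We write $D_{\rm u}$ and $D_{\rm c}$ for the infimum of $D$, without caches, over uncoded schemes and over all schemes respectively.

Entropies are taken over the library, with the requests and the random choices of the scheme fixed. They are measured in files, that is, in units of $F$ bits, unless stated otherwise.

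\section{Performance Analysis: Uncoded Multicast Queue}\label{sec:uncoded}
We first fix notation. We then prove a queuing bound that serves for both uncoded and coded schemes, and use it to find $D_{\rm u}$.

\subsection{Notation}
In this section and the next, unless stated otherwise, $p_i\propto i^{-\alpha}$ with $0\le\alpha<1$, and $\rho=1+\varepsilon$ with $0\le\varepsilon\le1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. In particular they do not depend on $M$, $\varepsilon$ or $F$. Comparing sums with integrals gives, for $0<x\le1$,
\begin{gather}
p_i\asymp\frac{(i/M)^{-\alpha}}{M},\qquad \sum_{i\le xM}p_i\lesssim x^{1-\alpha},\label{eq:zipf}\\
\sum_{i\le xM}p_i^2\lesssim\frac{x^{1-2\alpha}}M\quad\text{if }\alpha<1/2.\label{eq:zipf2}
\end{gather}
The optimal delays will all have the form
\[
\Phi(\gamma)=M^{1/(1+\gamma)}+\varepsilon^\gamma M,\qquad\gamma\ge1.
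\]
Given $\gamma$, put $\delta=\max\{\varepsilon,M^{-1/(1+\gamma)}\}$. Then $\Phi(\gamma)\asymp M\delta^\gamma$ and $1/\delta\le M\delta^\gamma$.

If $N$ is Poisson with mean $\rho T$, then
\begin{equation}\label{eq:excess}
\E(N-T)^+\ge\delta T/3\quad\text{for integers }1\le T\le M\delta^{\gamma-1}.
\end{equation}
For $\delta=\varepsilon$ this follows from Jensen's inequality. Otherwise $T\le\delta^{-2}$. Comparison with the case $\rho=1$ and Stirling's formula then give $\E(N-T)^+\ge T^{T+1}e^{-T}/T!\ge\sqrt T/e\ge\delta T/e$.

Without caches, every request waits at least one unit, and sending the library cyclically gives $D\le M+1$. We may therefore assume that $M$ exceeds any constant depending on $\alpha$. In upper bounds we may also assume $A\delta\le1$ for any such constant $A$.

\subsection{Frame Rules}
Cut time into frames of length $T$. A \emph{frame rule} acts on the requests of each frame separately, in the same way for every frame. It releases packets of $F$ bits into a FIFO transmit queue. A request hears every packet released at or after its arrival, for as long as it waits. Each request is of one of two kinds.
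\begin{itemize}
\item A \emph{paid} request has one packet released for it, between its arrival and the end of its frame. The packets released from its arrival up to this one determine its file.
\item A \emph{free} request has no packet of its own. The packets released from its arrival to the end of its frame determine its file.
\end{itemize}
There are no other packets. A request is \emph{held} from its arrival until its packet is released or, if it is free, until its frame ends.

\begin{prop}\label{prop:frame}
Suppose that a frame rule holds at most $U$ requests at any time, and that at most half of the requests of each frame are free. Let $\mu>0$ be the mean number of free requests in a frame. If $\mu\ge2\varepsilon T$, then $D\lesssim U+T/\mu$.
\end{prop}
\begin{proof}
Fix $t$. Let $S_1,S_2,\dots$ be the numbers of free requests in the frames completed by $t$, counted backward. They are i.i.d.\ and lie in $[0,U]$, so their variance is at most $U\mu$.

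Suppose $[u,t]$ contains $N[u,t]$ arrivals and $j$ complete frames. Then $t-u\le(j+2)T$, and at most $U+N[u,t]-\sum_{l\le j}S_l$ packets are released in $[u,t]$. If the current busy period of the transmit queue began at $u$, at least $t-u-2$ of these packets have been sent. Put $\eta=\mu/(4T)$, so that $\varepsilon+\eta\le3\mu/(4T)$. The number $B(t)$ of packets in the transmit queue then satisfies
\begin{align*}
B(t)\le{}&2+U+\tfrac32\mu+\sup_{u\le t}\big(N[u,t]-(\rho+\eta)(t-u)\big)\\
&+\sup_{j\ge0}\sum_{l\le j}\big(\tfrac34\mu-S_l\big).
\end{align*}
The first supremum is the workload of an M/D/1 queue with unit jobs and speed $\rho+\eta$. By the Pollaczek--Khinchine formula \cite{Asmussen}, its mean is at most $\rho/(2\eta)\le4T/\mu$. By Kingman's bound \cite{Kingman}, the maximum of a random walk whose steps have mean $-a<0$ and variance $v$ has mean at most $v/(2a)$. So the second supremum has mean at most $2U$. Thus $\E[B(t)]\lesssim U+T/\mu$.

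At most $U$ pending requests are held, and at most $B(t)$ are paid requests whose packet has been released. The others are free requests of past frames that still have packets in the queue. At most one of these frames has been partly sent, and it has at most $U$ free requests. Each of the remaining frames has all its packets in the queue, and has at least as many packets as free requests. Hence $Q(t)\le2B(t)+2U$.
\end{proof}

\subsection{Optimal Uncoded Delay}
For later comparison, the lower bound below also allows \emph{whole-file caches}. Here all users have the profile $(p_i)$, and each holds at most $C$ complete files, selected causally. A hit is served at once, and a miss is treated as in the system without caches. The scheme LRU-M of \cite{Panju} is of this kind.

\begin{prop}\label{prop:uncoded}
Let $0\le\alpha<1$, $0\le\varepsilon\le1$ and $\gamma_{\rm u}=1/(1-\alpha)$. Then $D_{\rm u}\asymp\Phi(\gamma_{\rm u})$. Every uncoded scheme with whole-file caches of size $C$ has $D+C\gtrsim\Phi(\gamma_{\rm u})$.
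\end{prop}
\begin{proof}
Take $\gamma=\gamma_{\rm u}$. For the upper bound, let $m=\lceil M(A\delta)^\gamma\rceil$ and $T=1/p_m$. In each frame, hold the first request for each file $i\le m$. Answer all other requests on arrival by releasing their files. A held request is free if its file is requested again in the frame. Otherwise its file is released at the end of the frame. Then $U=m$ and $\mu\ge(1-2/e)m$, so $\mu/T\gtrsim mp_m\gtrsim A\delta$. Choose the constant $A$ so that $\mu/T\ge2\delta$. Proposition~\ref{prop:frame} gives $D\lesssim m+1/\delta\lesssim M\delta^\gamma$.

For the lower bound, consider the $N$ arrivals in $(t,t+T]$, where $t$ is a grid time and $T=\lfloor M\delta^{\gamma-1}\rfloor\ge1$. As in \cite{Panju}, say that a request is of type 1 if it is a miss and finds no pending request for its file. Type 1 requests for the same file wait during disjoint intervals. Each must hear at least $F$ bits that depend on its own file. So at most $T$ of them both arrive and are served in the window.

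For any $m$, the other requests arrive at time $u$ with intensity at most $\rho\sum_{i<m}p_i+\rho p_m(Q(u-)+C)$. Their number plus $Q(t+T)$ is at least $(N-T)^+$. Take expectations, average over $t$ and use \eqref{eq:excess}:
\[
\delta T/3\le\rho D+\rho T\sum_{i<m}p_i+\rho Tp_m(\rho D+C).
\]
Let $m=\lceil\theta M\delta^\gamma\rceil$. By \eqref{eq:zipf}, $\sum_{i<m}p_i\lesssim\theta^{1-\alpha}\delta$ and $Tp_m\lesssim\theta^{-\alpha}$. For a small constant $\theta$ the middle term is at most $\delta T/6$. Hence $D+C\gtrsim\delta T\asymp M\delta^\gamma$.
\end{proof}

\section{Coded Multicasting without Caches}\label{sec:coded}
Suppose that a request for file $y$ has overheard $W_z$, and that a new request for $z$ arrives. The server can send $W_y\oplus W_z$ in place of $W_y$. This serves the old request at the same cost. The new request cannot decode yet, but it will be served without a transmission of its own when anyone next receives $W_y$. We call the old request a \emph{carrier} and the new one a \emph{rider}. A rider with $K$ carriers is served by a later request for any of their $K$ files.

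A rough count for uniform popularity explains the parameters. To save a fraction $\delta$ of the transmissions, the carriers must listen for about $\delta M$ time units. Each saving then costs $K\delta M$ in waiting by carriers and $M/K$ in waiting by the rider. The choice $K=\delta^{-1/2}$ gives mean delay $\delta^{3/2}M$. The transmit queue adds $1/\delta$, and the two terms balance at $M^{2/5}$.

\subsection{The XOR Scheme}
Define
\[
\gamma_{\rm c}=\begin{cases}\dfrac{3-4\alpha}{2-3\alpha},&0\le\alpha<1/2,\\[2mm]
\gamma_{\rm u},&1/2<\alpha<1.\end{cases}
\]

\begin{prop}\label{prop:scheme}
Let $0\le\alpha<1/2$ and $0\le\varepsilon\le1$. There is a scheme without caches that sends only files and XORs of two files, and has $D\lesssim\Phi(\gamma_{\rm c})$. Each request stores $O(\min\{1/\varepsilon,M^{1/(1+\gamma_{\rm c})}\})$ packets while it waits.
\end{prop}
\begin{proof}
Take $\gamma=\gamma_{\rm c}\ge3/2$. We will fix a small constant $\theta\le1$ and then a large constant $A\ge1$. Until then, implied constants depend on neither. Put $\kappa=A\delta\le1$, define $x$ by $x^{2-3\alpha}=\kappa$, and set
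\begin{gather*}
m=\lceil xM\rceil,\qquad w=\kappa M,\qquad s=\lfloor\theta\kappa^2M\rfloor,\\
K=\lceil x^{2\alpha-1}\rceil,\qquad J=\lceil1/\kappa\rceil,\qquad T=4Kw.
\end{gather*}
We have $xM\ge\kappa^2M\ge M^{1/5}$. So, for large $M$, $s\ge1$, $s\asymp\theta\kappa^2M$ and
\begin{equation}\label{eq:rates}
p_mw\asymp x^{2-4\alpha}\le1,\qquad p_Mw\asymp\kappa\le1.
\end{equation}

\emph{The rule.} Divide the files into $s$ classes by their index modulo $s$. Call the files $1,\dots,m$ \emph{popular}. A frame consists of $K$ rounds, each with three phases of length $w$, followed by a closing period of length $Kw$. Except as stated below, a request is answered on arrival by releasing its file. In each round, each class proceeds as follows.
\begin{enumerate}
\item In phase 1, take the first $K$ distinct popular files of the class to be requested, and hold the first request for each. These requests are the carriers. Let their files be $y_1,y_2,\dots$.
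\item In phase 2, mark the first $J$ distinct files of the class to be requested. They are released as usual, and the carriers store them.
\item In phase 3, if there are $K$ carriers, wait for the first request for a marked file, say $z$. Hold it as the rider. On its arrival release $W_{y_k}\oplus W_z$ for carrier $k$, for $k=1,\dots,K$.
\end{enumerate}
If carriers are still held at the end of the round, their files are released then. A rider is free if one of its files $y_k$ is requested in the closing period. Otherwise $W_z$ is released for it at the end of the frame.

A carrier hears $W_z$ before its XOR, so it decodes. A free rider hears $W_{y_k}\oplus W_z$ and later $W_{y_k}$, so it also decodes. At most $sK$ carriers and $sK$ riders are held at once, and we take $U=2sK$. Each free rider has its own $K\ge1$ paid carriers, so at most half of the requests are free. A carrier stores at most $J$ packets, and a rider stores $K\le J$. Since $J\lesssim1/\delta$, the storage bound follows.

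\emph{The number of free requests.} Fix a round and a class. Since $m/s\ge x^{6\alpha-3}/\theta\ge1$, the class has at least $m/(2s)$ popular files and at least $M/(2s)$ files in all. Let $Y_1$ count its popular files requested in phase 1, and let $Y_2$ count its files requested in phase 2. By \eqref{eq:rates},
\[
\E[Y_1]\gtrsim\frac{x^{6\alpha-3}x^{2-4\alpha}}\theta\gtrsim\frac K\theta,\qquad
\E[Y_2]\gtrsim\frac{\kappa}{\theta\kappa^2}\gtrsim\frac J\theta.
\]
Fix $\theta$ so that $\E[Y_1]\ge8K$ and $\E[Y_2]\ge8J$. Both counts are sums of independent indicators. By Chebyshev's inequality, each of the events $Y_1\ge K$ and $Y_2\ge J$ has probability at least $1/2$, and the two are independent.

Given these events and the files selected, a rider arrives with probability at least $1-e^{-Jp_Mw}\gtrsim1$. It is then free with probability at least $1-e^{-K^2p_mw}\gtrsim1$, again by \eqref{eq:rates}. Summing over rounds and classes gives $\mu\gtrsim sK$, and so $\mu/T\gtrsim s/w\gtrsim A\delta$.

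Fix $A$ so that $\mu/T\ge2\delta$. Since $U\lesssim Mx^{3-4\alpha}=M\kappa^\gamma$, Proposition~\ref{prop:frame} gives $D\lesssim M\delta^\gamma+1/\delta\lesssim\Phi(\gamma)$.
\end{proof}

\subsection{A Lower Bound for All Codes}
If a file can be decoded from each of two disjoint time intervals, the link has carried it twice. To avoid this, the server must leave the earlier request pending. It has to make that choice before it knows which files will be requested again. The next bound expresses this. Write
\[
\Gamma(w)=\sum_i\min\{\rho p_iw,(\rho p_iw)^2\}.
\]

\begin{prop}\label{prop:converse}
Consider any popularity profile, any load and any scheme without caches with finite $D$. Let $w,K\ge1$ and $1\le m\le M$ be integers. Let $T=Kw$, and let $N$ be Poisson with mean $\rho T$. Then
\begin{multline}\label{eq:converse}
\E(N-T)^+\le\rho D+K\Gamma(w)\\+(K-1)\rho^2T\Big(w\sum_{i<m}p_i^2+p_mD\Big).
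\end{multline}
\end{prop}
\begin{proof}
Fix a grid time $t_0$ and put $t_k=t_0+kw$. For $1\le k\le K$, block $k$ is $(t_{k-1},t_k]$, and $X_k$ denotes the bits sent in it. Define two sets of files:
\begin{itemize}
\item $R_k$ contains the files with a request that arrives in block $k$ and is served by $t_K$.
\item $P_k$ contains the files with a request that arrives in block $k$ and is pending at $t_k$.
\end{itemize}
Write $X_{>k}=(X_{k+1},\dots,X_K)$ and $R_{>k}=\bigcup_{l>k}R_l$. Let $V_k$ be the number of files in $P_k$ that are requested in $(t_k,t_K]$. Thus $V_K=0$.

The bits $X_k$ determine the files in $R_k\setminus P_k$, and $X_{>k}$ determines those in $R_{>k}$. Therefore
\[
I(X_k;X_{>k})\ge|(R_k\setminus P_k)\cap R_{>k}|\ge|R_k\cap R_{>k}|-V_k.
\]
Since $H(X_k)\le w$, the chain rule gives
\begin{align*}
\sum_k|R_k\setminus R_{>k}|&=|R_{>0}|\le H(X_{>0})=\sum_kH(X_k\mid X_{>k})\\
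&\le T-\sum_k|R_k\cap R_{>k}|+\sum_kV_k.
\end{align*}
That is, $\sum_k|R_k|\le T+\sum_kV_k$.

Let $N_{ik}$ count the requests for file $i$ in block $k$, and let $N=\sum_{i,k}N_{ik}$. At most $\sum_k|R_k|+\sum_{i,k}(N_{ik}-1)^+$ of these requests are served by $t_K$. Hence
\begin{equation}\label{eq:path}
(N-T)^+\le Q(t_K)+\sum_{i,k}(N_{ik}-1)^++\sum_{k<K}V_k.
\end{equation}
A Poisson variable $Y$ with mean $a$ has $\E(Y-1)^+\le\min\{a,a^2\}$. So the middle term has mean at most $K\Gamma(w)$. By causality, $P_k$ is independent of the arrivals after $t_k$. Also, file $i$ belongs to $P_k$ with probability at most $\rho p_iw$, and $|P_k|\le Q(t_k)$. Thus
\[
\E[V_k]\le\rho T\,\E\sum_{i\in P_k}p_i\le\rho T\Big(\rho w\sum_{i<m}p_i^2+p_m\E[Q(t_k)]\Big).
\]
Take expectations in \eqref{eq:path} and average over $t_0$.
\end{proof}

\subsection{Optimal Coded Delay}
We can now answer the question of the introduction.

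\begin{prop}\label{prop:main}
For Zipf popularity with $\alpha\in[0,1)\setminus\{1/2\}$ and load $1+\varepsilon\in[1,2]$, the optimal delay without caches is
\[
D_{\rm c}\asymp M^{1/(1+\gamma_{\rm c})}+\varepsilon^{\gamma_{\rm c}}M.
\]
The constants depend only on $\alpha$.
\end{prop}
\begin{proof}
The upper bounds are in Propositions~\ref{prop:uncoded} and~\ref{prop:scheme}. For the lower bounds, take $\gamma=\gamma_{\rm c}$, a small constant $\theta$, and $M$ large.

Let $\alpha<1/2$. Define $x$ by $x^{2-3\alpha}=\delta$, and apply \eqref{eq:converse} with
\[
m=\lceil xM\rceil,\qquad K=\lfloor x^{2\alpha-1}\rfloor,\qquad w=\lfloor\theta\delta M\rfloor\ge1.
\]
Since $x^{1-\alpha}=\delta^{\gamma-1}$, we have $\theta M\delta^{\gamma-1}/4\le T\le\theta M\delta^{\gamma-1}$. By \eqref{eq:zipf} and \eqref{eq:zipf2},
\begin{align*}
K\Gamma(w)&\lesssim Kw^2/M\le\theta\delta T,\\
KTw\sum_{i<m}p_i^2&\lesssim T^2x^{1-2\alpha}/M\le\theta\delta T,\\
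KTp_m&\lesssim x^{2\alpha-1}x^{1-\alpha}x^{-\alpha}=1.
\end{align*}
The left side of \eqref{eq:converse} is at least $\delta T/3$ by \eqref{eq:excess}. For small $\theta$, it follows that $D\gtrsim\delta T\asymp M\delta^\gamma$.

Let $\alpha>1/2$. Take $K=1$ and $T=w=\lfloor\theta M\delta^{\gamma-1}\rfloor$. This is positive because $M\delta^{\gamma-1}\ge M^{2/(1+\gamma)}$. Write $\rho p_iT=(u/i)^\alpha$, where $u\asymp M(T/M)^{1/\alpha}$. Since $\alpha<1<2\alpha$,
\[
\Gamma(T)\le\int_0^\infty\min\{(u/y)^\alpha,(u/y)^{2\alpha}\}\,dy\lesssim u.
\]
Here $u\asymp T(T/M)^{(1-\alpha)/\alpha}\le\theta^{(1-\alpha)/\alpha}\delta T$. For small $\theta$, \eqref{eq:excess} and \eqref{eq:converse} again give $D\gtrsim\delta T\asymp M\delta^\gamma$.
\end{proof}

For $1/2<\alpha<1$, the ratio $D_{\rm u}/D_{\rm c}$ is therefore bounded. For $\alpha<1/2$,
\[
\gamma_{\rm c}-\gamma_{\rm u}=\frac{(1-2\alpha)^2}{(1-\alpha)(2-3\alpha)}>0,
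\]
and the ratio is unbounded. With uniform popularity it is of order $M^{1/10}$ at load $1$, and of order $\varepsilon^{-1/2}$ when $\varepsilon\ge M^{-2/5}$.

The storage used while waiting does not account for this gain. In Proposition~\ref{prop:scheme} it is $o(\Phi(\gamma_{\rm u}))$ as $M\to\infty$. By Proposition~\ref{prop:uncoded}, the same storage used as an LRU cache would leave the order of the uncoded delay unchanged.

Causality is essential in Proposition~\ref{prop:converse}. (The value of future information in another queue is studied in \cite{SSX}.) Let $\alpha=0$ and $\gamma=2$, and suppose the server knows all future requests. The case $K=1$ of \eqref{eq:converse} still holds, and $T=\lfloor\theta\delta M\rfloor$ gives $D\gtrsim\Phi(2)$. Conversely, in a frame of length $T=A\delta M$, the number $Y$ of files requested at least twice has mean of order $T^2/M$. Hold the first request for $\min\{Y,\lceil\E Y\rceil\}$ of these files, and answer all other requests on arrival. The held requests are free, and $\mu\gtrsim T^2/M$ by Chebyshev's inequality. Proposition~\ref{prop:frame} does not use causality, and gives $D\lesssim\Phi(2)$. Table~\ref{tab:orders} collects the three orders.

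\begin{table}[t]
\caption{Order of the least mean delay without caches, for uniform popularity and load $1+\varepsilon\in[1,2]$.}
\label{tab:orders}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Causal, uncoded & $M^{1/2}+\varepsilon M$\\
Causal, coded & $M^{2/5}+\varepsilon^{3/2}M$\\
Future known, coded or uncoded & $M^{1/3}+\varepsilon^2M$\\
\hline
\end{tabular}
\end{table}

\section{Comparison of Coded and Uncoded Schemes with Caches}\label{sec:compare}
We now turn to high request rates. There are $L$ users, and each requests file $i$ at rate $\lambda p_i$. The profile $(p_i)$ is arbitrary. Each user has a cache of $CF$ bits, where $C$ is an integer with $0\le C<M$.

Time is cut into slots of length $\Delta$, a multiple of $1/F$. At the start of each slot, the scheme may refill each cache with any function of the library, at no cost to the link. A request is served once its file is determined by its user's cache in its arrival slot and the bits sent since the start of that slot. This class contains the static coded schemes PCS-M, MPCS-M and UPO-M of \cite{Panju}, for any $\Delta$. With $\Delta=1$ it contains their LRU schemes, when transmissions start at integer times. Put
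\[
\sigma=\sum_{i>C}\sqrt{p_i},\qquad\beta=\sigma\sqrt{p_{C+1}}.
\]
When files $1,\dots,C$ are cached, $\sigma^2/2$ is the square-root bound of \cite{AmmarWong} for uncoded schedules of the remaining files.

\subsection{The Square-Root Law for All Codes}
The proof below conditions sliding-window entropies on the files in order. This device comes from the converses for priority encoding and multilevel diversity coding \cite{PET,JML}. For the transmission rate of a single user, rather than delay, caching the most popular files is shown to be optimal in \cite{NMnonuniform,WLG}.

\begin{prop}\label{prop:sqrt}
For every $L$ and $F$, every scheme in the above class satisfies
\[
D\ge\frac{\sigma^2}2-2\Delta-\beta\sum_{k=1}^M(\lambda\Delta p_k)^{-1/2}.
\]
\end{prop}
\begin{proof}
Fix a user. For a grid time $t$, consider the first slot that starts at or after $t$, and let $Z$ be the user's cache in that slot. Let $X(\tau)$ denote the bits that lie within $(t,t+\tau]$. Let $\xi_k\in[0,\infty]$ be the least $\tau$ for which $Z$ and $X(\tau)$ determine $W_k$.

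Write $\langle\cdot\rangle$ for the expectation averaged over the grid times $t$. We take the limit along a sequence of horizons on which the countably many bounded averages below converge. These averages are unchanged by a shift of $t$. We first show that
\begin{equation}\label{eq:virtual}
\Lambda:=\Big\langle\sum_k\min\{p_k\xi_k,\beta\}\Big\rangle\ge\sigma^2/2.
\end{equation}

\emph{Removing the cache.} For $b>0$, the times $\tau_k=b/p_k$ are nondecreasing in $k$. Put $G_k=(W_{<k},X(\tau_k))$. Since $G_{k+1}$ contains $(G_k,W_k)$, the sum $\sum_kI(W_k;Z\mid G_k)$ is at most $H(Z)\le C$ by telescoping. Therefore
\begin{align}
\#\{k:p_k\xi_k>b\}&\ge\sum_kH(W_k\mid G_k,Z)\notag\\
&\ge M-C-\sum_kI(W_k;X(\tau_k)\mid W_{<k}).\label{eq:cache}
\end{align}

For $0\le k\le M$ and $u\in((n-1)/F,n/F]$, let $d_k(u)$ be the average entropy, in bits, of the $n$th bit after $t$, given the first $n-1$ bits after $t$ and $W_1,\dots,W_k$. Then
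\[
1\ge d_0(u)\ge\dots\ge d_M(u)=0.
\]
Each $d_k$ is nonincreasing in $u$, as one sees by dropping the first conditioning bit and shifting $t$. Put $g_k=d_{k-1}-d_k\ge0$. By the chain rule,
\[
\langle I(W_k;X(\tau)\mid W_{<k})\rangle\le\int_0^\tau g_k(u)\,du,
\]
with equality when $\tau$ is a grid time. In particular $\int_0^\infty g_k\le1$. Integrating \eqref{eq:cache} over $0<b<\beta$ and averaging gives
\[
\Lambda\ge(M-C)\beta-\sum_k\int_0^\infty g_k(u)(\beta-p_ku)^+\,du.
\]
Now $(\beta-p_ku)^+\le(\beta-\sigma\sqrt{p_k})^++(\sigma\sqrt{p_k}-p_ku)^+$, and $\sum_k(\beta-\sigma\sqrt{p_k})^+=(M-C)\beta-\sigma^2$. Hence $\Lambda\ge\sigma^2-\Psi$, where
\[
\Psi=\sum_k\int_0^\infty g_k(u)\sqrt{p_k}\,(\sigma-u\sqrt{p_k})^+\,du.
\]

\emph{Bounding $\Psi$.} Fix a level $y\in(0,1)$. The set $J_y=\{u:d_0(u)>y\}$ is empty or an interval starting at $0$. For $u\in J_y$, let $k$ be the least index with $d_k(u)\le y$, and put $q_y(u)=\sqrt{p_k}$. For fixed $u$, the levels that select $k$ form an interval of length $g_k(u)$. So
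\[
\Psi=\int_0^1\!\int_{J_y}q_y(u)\,(\sigma-uq_y(u))^+\,du\,dy.
\]
The selected index is nonincreasing in $u$, so $q_y$ is nondecreasing. Thus $uq_y(u)\ge v(u):=\int_0^uq_y$. Substituting $v$ for $u$ bounds the inner integral by $\int_0^\infty(\sigma-v)^+dv=\sigma^2/2$. This proves \eqref{eq:virtual}.

\emph{Passing to actual requests.} Let $N_k$ count the user's requests for file $k$ in the chosen slot. It is Poisson with mean $a_k=\lambda\Delta p_k$. These requests arrive by $t+2\Delta$, so each waits at least $\xi_k-2\Delta$. Put $Y_k=\min\{\xi_k,\beta/p_k\}$. Although $Y_k$ may depend on $N_k$, the bound $\E|N_k-a_k|\le\sqrt{a_k}$ gives
\[
\E[N_kY_k]\ge a_k\E[Y_k]-\beta\sqrt{a_k}/p_k.
\]
Truncate all delays at $\beta/p_M$. The expected sum of the user's truncated delays in the slot, divided by $\lambda\Delta$, is then at least
\[
\E\sum_k\min\{p_k\xi_k,\beta\}-\beta\sum_ka_k^{-1/2}-2\Delta.
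\]
Every slot after the first is chosen by the same number of grid times. The truncated delays of all requests arriving by time $t'$ sum to at most $\int_0^{t'+\beta/p_M}Q$. Averaging over $t$ and over the users, and using \eqref{eq:delay} and \eqref{eq:virtual}, completes the proof.
\end{proof}

\subsection{Uncoded Schemes Approach the Bound}
The matching schedule follows the standard method of rounding frequencies and cycling within groups \cite{KSY}. We include a short version for completeness.

\begin{prop}\label{prop:push}
For every $\eta\in(0,1)$ and every $\lambda$, there is an uncoded scheme in which all users cache files $1,\dots,C$ and
\[
D\le\frac{\sigma^2}{2(1-\eta)^2}+\frac{\ln(M/\eta)}\eta+3.
\]
\end{prop}
\begin{proof}
For $i>C$, let $f_i$ be the largest power of $1-\eta$ that is at most $(1-\eta)\sqrt{p_i}/\sigma+\eta/M$. Then $\sum_if_i\le1$ and $f_i\ge(1-\eta)^2\sqrt{p_i}/\sigma$. The $f_i$ take $G\le2+\eta^{-1}\ln(M/\eta)$ distinct values.

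If $n$ files share the value $f$, release them cyclically into a FIFO queue, one every $1/(nf)$ time units. An interval of length $\tau$ contains at most $\tau+G$ releases in all. So every packet is sent within $G+1$ units of its release. File $i$ is released with period $1/f_i$. Hence $D\le\sum_{i>C}p_i/(2f_i)+G+1$, which gives the bound.
\end{proof}

Let $\lambda\to\infty$ first, and then let the library grow so that $\sigma^2/(\Delta+\ln M)\to\infty$. By Propositions~\ref{prop:sqrt} and~\ref{prop:push}, the optimal coded and uncoded delays are both $(1+o(1))\sigma^2/2$, for any number of users. The condition holds for fixed $\Delta$, Zipf exponent $0\le\alpha<2$ and $C/M$ bounded away from $1$, because $\sigma^2\ge(M-C)^2p_M$. In this regime, no placement or delivery code in the class improves on uncoded multicasting by a fixed factor.

\section{Conclusion}\label{sec:conclusion}
What requests overhear in a multicast queue is enough to give a coding gain without caches. For loads between $1$ and $2$, we found the optimal delay up to constants for Zipf exponents in $[0,1)$ other than $1/2$. The gain is unbounded below $1/2$ and bounded above it. With equal caches and a common profile, at high request rates per user, the square-root law bounds all codes up to an additive term.

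The results without caches concern orders of growth, and we have not optimized the constants or measured the gain for small libraries. They do not cover $\alpha=1/2$ or $\alpha\ge1$. Fading links and caching users with different popularity profiles are also left open.

\end{document}
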